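# A short proof of the limit theorem for extreme quantile estimation under random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limit theorem of Gardes and Stupfler for a Weissman-type quantile estimator, when a heavy-tailed variable is right-truncated by an independent variable whose tail is at least as heavy. Under their integrability, second-order and rate conditions, the normalized logarithmic error is bounded in probability. It is asymptotically Gaussian when one of the two sample fractions is negligible with respect to the other. Both conclusions carry over to the relative error under bounds on the extrapolation range. These bounds are missing from the original preprint, and we show that they are necessary in the cases treated there. We also correct the limiting variance and remove two restrictions on the second-order parameters. The proof rests on a binomial identity and the mean value theorem.

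**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Random truncation, extreme quantile, tail index, size bias, asymptotic normality.

## 1 Introduction

Flood protection and reinsurance depend on quantiles so high that few observations, if any, lie beyond them. For a heavy-tailed variable $Y$, the usual method is to estimate the tail index as in Hill [10] and to extrapolate from a lower quantile as in Weissman [16]. De Haan and Ferreira [8] give an account of this theory for complete samples.

The upper tail is often the part of a sample that is least well recorded. Under right-censoring, studied by Einmahl *et al.* [5], a large value is replaced by a lower bound. Under right-truncation, $Y$ leaves no record at all unless it is at most another random variable $T$. This happens in astronomical surveys (Lynden-Bell [13]), in studies of incubation times (Lagakos *et al.* [12]) and with late insurance claims (Herbst [9]). Estimation of the distribution function from truncated data was analyzed by Woodroofe [17] and, through counting processes, by Keiding and Gill [11].

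Gardes and Stupfler [6, 7] introduced an extreme quantile estimator for this setting. Their main result, Theorem 4 of [6], describes its asymptotic behavior and rests on three other theorems and ten lemmas. The proof has two difficult parts. First, the random denominators in the distribution function estimator are controlled uniformly, using uniform bounds on empirical distribution functions and a ratio inequality adapted from Stute [15]. Second, the bias of two Hill estimators is controlled through second-order expansions of the observed tails. Worms and Worms [18] reuse the first argument for a different estimator. Benchaira *et al.* [2, 3] use weighted Gaussian approximations to treat equal sample fractions and the tail product-limit process. We do not recover these later results.

In this paper, each difficult part is replaced by a few lines.

- Seen from a data point, the denominator is a size-biased binomial variable, and the size bias cancels the division. The variance of the binomial law then bounds the whole linearization error (Lemma 1).
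- Cauchy's mean value theorem expresses the hazard rate of the observed variable through those of $Y$ and $T$, so no second-order expansion is needed (Lemma 3).

Apart from elementary calculus and probability, the proof of the main theorem uses only Rényi's representation and the classical central limit theorem. We also prove the three other theorems of [6].

Several ingredients are borrowed. The conditional binomial law of the denominator was used by Woodroofe [17] to compute the mean of the estimator, and size biasing is surveyed by Arratia *et al.* [1]. The linear approximation, its treatment by Lyapunov's theorem, the inversion step and the final decomposition follow [6]. Lemma 4 is the textbook argument for the Hill estimator; see [8, Section 3.2] and [6, Lemma 10].

Section 2 recalls the model and the estimators. Section 3 states the results and explains two corrections that the statements of [6] require. Section 4 gives an example. The main results are proved in Section 5, and the lemmas in the Appendix.

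## 2 Framework

Let $(Y_i,T_i)$, $1\le i\le n$, be independent copies of $(Y,T)$. The variables $Y$ and $T$ are independent, with cumulative distribution functions (cdfs) $F$ and $G$, left endpoints $0\le y_0\le t_0$ and infinite right endpoints. The cdf $F$ is continuous. We write $\overline H=1-H$ for any cdf $H$.

Only the $N$ pairs with $Y_i\le T_i$ are observed. They are denoted by $(Y_i^*,T_i^*)$. The variable $N$ is binomial with parameters $n$ and $p=\mathbb P(Y\le T)>0$. Given $N=m$, the observed pairs are $m$ independent draws from the law of $(Y,T)$ given $Y\le T$. The marginal cdfs $F^*$ and $G^*$ of this law satisfy

$$
p\,\overline{F^*}(y)=\int_y^\infty \overline G\,dF,\qquad p\,\overline{G^*}(t)=\int_{(t,\infty)}F\,dG. \tag{1}
$$

Let $D(z)=\#\{i\le N: Y_i^*\le z<T_i^*\}$. Since $\mathbb P(Y=T)=0$, we have $D(Y_i^*)\ge1$ almost surely. The functions $\Lambda=-\log F$, $\overline F$ and $q(\alpha)=\inf\{y:\overline F(y)\le\alpha\}$ are estimated by

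$$
\widehat\Lambda(y)=\sum_{i=1}^N\frac{\mathbb I_{\{Y_i^*>y\}}}{D(Y_i^*)},\qquad 
\widehat{\overline F}=1-e^{-\widehat\Lambda},\qquad 
\widehat q(\alpha)=\inf\{y\ge y_0:\widehat{\overline F}(y)\le\alpha\}.
$$

The model for the tails is the following.

**(M)** The functions $\overline F$ and $\overline G$ are regularly varying at infinity with indices $-1/\gamma_F$ and $-1/\gamma_G$, where $0<\gamma_F\le\gamma_G$.

Define $\gamma_{F^*}$ by $1/\gamma_{F^*}=1/\gamma_F+1/\gamma_G$. For integers $k_n,k_n'\in\{1,\dots,n-1\}$, form the Hill estimators from the order statistics of the two observed samples:

$$
\widehat\gamma_{F^*}=\frac1{k_N}\sum_{i=1}^{k_N}\log\frac{Y^*_{N-i+1,N}}{Y^*_{N-k_N,N}},\qquad
\widehat\gamma_{G}=\frac1{k'_N}\sum_{i=1}^{k'_N}\log\frac{T^*_{N-i+1,N}}{T^*_{N-k'_N,N}}.
$$

The estimators of $\gamma_F$ and of an extreme quantile $q(\beta_n)$ proposed in [6] are given by

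$$
1/\widehat\gamma_F=1/\widehat\gamma_{F^*}-1/\widehat\gamma_G, \tag{2}
$$

$$
\widehat q^{\,W}(\beta_n)=\widehat q(\alpha_n)\,(\alpha_n/\beta_n)^{\widehat\gamma_F}. \tag{3}
$$

Any quantity that is undefined on an event of vanishing probability is given an arbitrary value there.

For a cdf $H$, put $U_H(x)=\inf\{y:\overline H(y)\le1/x\}$, so that $q(\alpha)=U_F(1/\alpha)$. Where $H$ is differentiable, put

$$
h_H(y)=yH'(y)/\overline H(y).
$$

## 3 Main results

The results are numbered as in [6]. The integrability condition used there is

$$
\int_{y_0}^\infty\frac{dF}{\overline G}<\infty. \tag{4}
$$

Under **(M)** it is automatic when $\gamma_F<\gamma_G$, by Lemma 5. Set

$$
I(y)=\int_y^\infty\frac{dF}{\overline G},\qquad v(y)=\frac{\overline F(y)}{\sqrt{I(y)}}.
$$

**Theorem 1.** *Assume **(M)** and (4). Let $y_n\to\infty$ with $v(y_n)\sqrt n\to\infty$, and set*

$$
\xi_n=v(y_n)\sqrt n\left(\frac{\widehat{\overline F}(y_n)}{\overline F(y_n)}-1\right).
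$$

*(i) We have $\limsup_n\mathbb E|\xi_n|\le1$. In particular, $\xi_n=O_{\mathbb P}(1)$.*

*(ii) If $\gamma_F<\gamma_G$, then $\xi_n\xrightarrow{d}\mathcal N(0,1)$.*

The next result concerns intermediate quantiles. From now on, $r_n=v(q(\alpha_n))\sqrt n$.

**Theorem 2.** *Assume **(M)** and (4), and that $F$ is differentiable near infinity with $h_F(y)\to1/\gamma_F$. Let $\alpha_n\to0$ with $r_n\to\infty$, and set $\zeta_n=r_n\big(\widehat q(\alpha_n)/q(\alpha_n)-1\big)$.*

*(i) We have $\zeta_n=O_{\mathbb P}(1)$.*

*(ii) If $\gamma_F<\gamma_G$, then $\zeta_n\xrightarrow{d}\mathcal N(0,\gamma_F^2)$.*

For the tail index we need a second-order condition, which is implied by the condition of the same name in [6].

**(C)** The cdfs $F$ and $G$ are differentiable near infinity. The functions $\Delta_F=1/\gamma_F-h_F$ and $\Delta_G=1/\gamma_G-h_G$ tend to $0$, and their absolute values are ultimately monotone and regularly varying.

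With $\vee$ and $\wedge$ denoting maximum and minimum, put

$$
R_{F^*}=|\Delta_F|\vee|\Delta_G|,\qquad R_{G^*}=\overline F\vee|\Delta_G|,\qquad \kappa_n=k_n\wedge k_n'.
$$

**Theorem 3.** *Assume **(M)**, $\kappa_n\to\infty$ and $(k_n\vee k_n')/n\to0$.*

*(i) We have $\widehat\gamma_F\xrightarrow{\mathbb P}\gamma_F$.*

*(ii) Assume also **(C)** and*

$$
k_nR_{F^*}^2\big(U_{F^*}(n/k_n)\big)\ \vee\ k_n'R_{G^*}^2\big(U_{G^*}(n/k_n')\big)\to0. \tag{5}
$$

*Then $\sqrt{\kappa_N}\,(\widehat\gamma_F-\gamma_F)=O_{\mathbb P}(1)$. If $k_n/k_n'$ tends to $0$ or to $\infty$, this sequence converges in distribution to $\mathcal N(0,\sigma_F^2)$, where*

$$
\sigma_F^2=\begin{cases}\gamma_F^2(1+\gamma_F/\gamma_G)^2&\text{if }k_n/k_n'\to0,\\ \gamma_F^4/\gamma_G^2&\text{if }k_n/k_n'\to\infty.\end{cases} \tag{6}
$$

We come to the main theorem. Let $J_n$ be the set of integers $m$ with $|m-np|\le pn^{3/4}$. Put $d_n=\log(\alpha_n/\beta_n)$ and

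$$
L_n=\frac{r_n}{d_n}\log\frac{\widehat q^{\,W}(\beta_n)}{q(\beta_n)},\qquad 
Q_n=\frac{r_n}{d_n}\left(\frac{\widehat q^{\,W}(\beta_n)}{q(\beta_n)}-1\right).
$$

**Theorem 4.** *Assume **(M)**, **(C)**, (4) and (5). Let $\alpha_n\to0$, $\beta_n/\alpha_n\to0$, $\kappa_n\to\infty$, $(k_n\vee k_n')/n\to0$ and $r_n\to\infty$, and suppose that*

$$
r_n\Delta_F(q(\alpha_n))\to0,\qquad \frac{\kappa_{\lfloor np\rfloor}}{r_n^2}\to1,\qquad \sup_{l,m\in J_n}\left|\frac{\kappa_l}{\kappa_m}-1\right|\to0. \tag{7}
$$

*(i) We have $L_n=O_{\mathbb P}(1)$. If $k_n/k_n'$ tends to $0$ or to $\infty$, then $L_n\xrightarrow{d}\mathcal N(0,\sigma_F^2)$.*

*(ii) If $d_n=O(r_n)$, then $Q_n=O_{\mathbb P}(1)$. If $d_n=o(r_n)$ and $k_n/k_n'$ tends to $0$ or to $\infty$, then $Q_n\xrightarrow{d}\mathcal N(0,\sigma_F^2)$.*

These statements go slightly beyond [6]. There, the regular variation indices of $|\Delta_F|$ and $|\Delta_G|$ must be distinct, and the larger one must differ from $-1/\gamma_F$. Neither restriction is needed here. Moreover, boundedness in probability requires no relation between $k_n$ and $k_n'$, and the Gaussian limit in Theorem 4 also holds when $\gamma_F=\gamma_G$.

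The statements printed in [6] need two corrections. These concern that preprint only, and we make no claim about the journal version [7].

First, the values of $\sigma_F^2$ displayed in [6] differ from (6), in particular by a factor $p$. The last expansion in the proof of Theorem 3 of [6] does lead to (6).

Second, Theorem 4 of [6] asserts the conclusions of (ii) with no condition on $d_n/r_n$. In that form it is false. The next result shows that our conditions are the weakest possible in all three cases considered in [6]. The same condition $d_n=o(r_n)$ is imposed in [18] for the estimator studied there.

**Proposition 1.** *Under the assumptions of Theorem 4, suppose that $k_n/k_n'$ tends to $0$, $1$ or $\infty$. If $Q_n=O_{\mathbb P}(1)$, then $d_n=O(r_n)$. If $Q_n$ has a nondegenerate Gaussian limit, then $d_n=o(r_n)$.*

## 4 An example

Let $\gamma_F<\gamma_G$ and $\delta_F,\delta_G>0$, and consider the Burr tails

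$$
\overline F(y)=(1+y^{1/\delta_F})^{-\delta_F/\gamma_F},\qquad \overline G(t)=(1+t^{1/\delta_G})^{-\delta_G/\gamma_G}.
$$

Then $\Delta_F(y)=\gamma_F^{-1}(1+y^{1/\delta_F})^{-1}$, and similarly for $\Delta_G$, so **(M)**, **(C)** and (4) hold.

Take $k_n=\lfloor n^a\rfloor$ and $k_n'=\lfloor n^b\rfloor$ with $0<a,b<1/2$. Since $v$ is continuous and tends to $0$, we can choose $\alpha_n$ so that $r_n^2=\kappa_{\lfloor np\rfloor}$ for large $n$. By (1) and Lemma 5, the thresholds $q(\alpha_n)$, $U_{F^*}(n/k_n)$ and $U_{G^*}(n/k_n')$ are at least of order $n^{\gamma_{F^*}/2}$. The functions $R_{F^*}$ and $R_{G^*}$ decay polynomially, so (5) and (7) hold when $a$ and $b$ are small. Theorem 4 then applies to every $\beta_n=o(\alpha_n)$.

If $\delta_F$, $\delta_G$ and $\gamma_F$ are distinct, all the assumptions of [6] hold as well. By Proposition 1, the choice $\beta_n=\alpha_n\exp(-r_n^2)$ is then a counterexample to the unrestricted statement. The case $\delta_F=\delta_G$ is the model simulated in [6]. It is excluded from Theorems 3 (second part) and 4 of that paper, and is covered here.

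## 5 Proofs

### 5.1 Preliminary results

The first lemma compares $\widehat\Lambda$ with an average of independent variables. It needs no regular variation. Put $c=F\overline G$ and

$$
\widetilde\Lambda(y)=\frac1n\sum_{i=1}^nW_i(y),\qquad W_i(y)=\frac{\mathbb I_{\{y<Y_i<T_i\}}}{c(Y_i)}.
$$

**Lemma 1.** *For every $n\ge1$ and every $y$ with $F(y)>0$,*

$$
\mathbb E\big|\widehat\Lambda(y)-\widetilde\Lambda(y)\big|\le\sqrt{\frac{\overline F(y)}{F(y)^3}}\ \sqrt{\frac{I(y)}n}.
$$

The second lemma is the mean value theorem on a logarithmic scale.

**Lemma 2.** *Let $H$ be a cdf with infinite right endpoint, differentiable near infinity, with $h_H(y)\to1/\gamma\in(0,\infty)$. For all large $y$ and $z$, there is a $\theta$ between them such that*

$$
\log\frac{\overline H(y)}{\overline H(z)}=h_H(\theta)\log\frac zy. \tag{8}
$$

*Suppose also that $h_H=1/\gamma+O(R)$, where $R$ is ultimately nonincreasing and tends to $0$. Then there are constants $K$ and $x_0$ such that*

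$$
\left|\log\frac{U_H(x')}{U_H(x)}-\gamma\log\frac{x'}x\right|\le K\,R(U_H(x))\log\frac{x'}x\qquad\text{for }x'\ge x\ge x_0. \tag{9}
$$

The third lemma shows that this applies to the observed distributions.

**Lemma 3.** *Under **(M)** and **(C)**, the cdfs $F^*$ and $G^*$ are differentiable near infinity, and*

$$
h_{F^*}=1/\gamma_{F^*}+O(R_{F^*}),\qquad h_{G^*}=1/\gamma_G+O(R_{G^*}).
$$

The fourth lemma is the central limit theorem for the Hill estimator.

**Lemma 4.** *Let $H$ and $R$ satisfy all the assumptions of Lemma 2, with $R(ay)=O(R(y))$ for each $a\in(0,1)$. Let $k=k_m$ satisfy $k\to\infty$, $k/m\to0$ and $\sqrt k\,R(U_H(m/k))\to0$. If $\widetilde\gamma_m$ is the Hill estimator based on $k$ log-excesses of an independent sample of size $m$ from $H$, then*

$$
\sqrt k\,(1/\widetilde\gamma_m-1/\gamma)\xrightarrow{d}\mathcal N(0,\gamma^{-2}).
$$

Theorem 4 depends only on Lemmas 1–4, through Theorems 1(i), 2(i) and 3(ii). The last lemma, a form of Karamata's theorem, serves for the remaining assertions.

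**Lemma 5.** *Under **(M)**, for every $a>-\gamma_G/\gamma_F$,*

$$
\int_y^\infty\overline G^{\,a}\,dF\sim\frac{\overline F(y)\,\overline G(y)^a}{1+a\gamma_F/\gamma_G}\qquad\text{as }y\to\infty.
$$

### 5.2 Proofs of the main results

We shall use the following consequence of the monotonicity of $\overline G$:

$$
I(y)\ge\overline F(y)/\overline G(y). \tag{10}
$$

**Proof of Theorem 1.** All functions are evaluated at $y_n$. With $s_n=\sqrt{I/n}$, we have $\xi_n=(e^{-\Lambda}-e^{-\widehat\Lambda})/s_n$. For $b>0$,

$$
\mathbb E W_1^b=\int_{y_n}^\infty F^{-b}\,\overline G^{\,1-b}\,dF.
$$

Hence $\mathbb EW_1=\Lambda\sim\overline F$ and $\mathbb EW_1^2\sim I$. By (10), $\overline F^{\,2}=o(I)$. Together with Lemma 1, this gives

$$
\mathbb E\widetilde\Lambda=\Lambda,\qquad \operatorname{Var}\widetilde\Lambda\sim s_n^2,\qquad \mathbb E|\widehat\Lambda-\widetilde\Lambda|=o(s_n).
$$

Since $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, (i) follows.

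For (ii), choose $\delta>0$ with $1+\delta<\gamma_G/\gamma_F$. By Lemma 5 and (10),

$$
\frac{\mathbb EW_1^{2+\delta}}{n^{\delta/2}I^{1+\delta/2}}=O\big((n\overline F\,\overline G)^{-\delta/2}\big).
$$

This tends to $0$, because $n\overline F\,\overline G\ge nv^2$ by (10). Lyapunov's theorem gives $(\widetilde\Lambda-\Lambda)/s_n\xrightarrow{d}\mathcal N(0,1)$, and the same then holds for $\widehat\Lambda$. Finally, $\Lambda\to0$ and $\widehat\Lambda\xrightarrow{\mathbb P}0$, so $\xi_n=(1+o_{\mathbb P}(1))(\widehat\Lambda-\Lambda)/s_n$. ∎

**Proof of Theorem 2.** Write $q_n=q(\alpha_n)$, so that $\overline F(q_n)=\alpha_n$. Fix $x\in\mathbb R$ and put $y_n=q_n(1+x/r_n)$. By (8),

$$
r_n\big(\alpha_n/\overline F(y_n)-1\big)\to x/\gamma_F.
$$

In particular, $\overline F(y_n)\sim\alpha_n$. By **(M)** and (10), for large $n$,

$$
|I(y_n)-I(q_n)|\le\frac{|\overline F(y_n)-\alpha_n|}{\overline G(2q_n)}=o\left(\frac{\alpha_n}{\overline G(q_n)}\right)=o(I(q_n)).
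$$

Thus $v(y_n)\sqrt n\sim r_n$, and Theorem 1 applies to $(y_n)$. Since $\widehat{\overline F}$ is nonincreasing and right-continuous,

$$
\{\zeta_n\le x\}=\{\widehat{\overline F}(y_n)\le\alpha_n\}=\{\xi_n\le x_n\},
$$

where $x_n=v(y_n)\sqrt n\,\big(\alpha_n/\overline F(y_n)-1\big)\to x/\gamma_F$. Theorem 1(ii) now gives (ii). Theorem 1(i) and Markov's inequality, applied at $x$ and at $-x$, give $\limsup_n\mathbb P(|\zeta_n|>x)\le2\gamma_F/x$ for every $x>0$. This is (i). ∎

**Proof of Theorem 3.** The law of the observed sample given $N=m$ does not depend on $n$, and $N\xrightarrow{\mathbb P}\infty$. By averaging over $N$, it suffices to prove each assertion for a deterministic sample size $m\to\infty$.

(i) By (1) and Lemma 5 with $a=1$, the function $\overline{F^*}$ is regularly varying with index $-1/\gamma_{F^*}$. By (1), $p\,\overline{G^*}\sim\overline G$. For an independent sample whose survival function is regularly varying with index $-1/\gamma$, the Hill estimator tends to $\gamma$ in probability whenever $k\to\infty$ and $k/m\to0$ (Mason [14]; see also [8, Theorem 3.2.2]). Apply this to both samples and use (2).

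(ii) The functions $R_{F^*}$ and $R_{G^*}$ are maxima of regularly varying functions that ultimately decrease to $0$, so they meet the requirements of Lemma 4. Lemmas 3 and 4 and condition (5) give

$$
A_m:=\sqrt{k_m}\Big(\frac1{\widehat\gamma_{F^*}}-\frac1{\gamma_{F^*}}\Big)\xrightarrow{d}\mathcal N(0,\gamma_{F^*}^{-2}),\qquad
B_m:=\sqrt{k'_m}\Big(\frac1{\widehat\gamma_{G}}-\frac1{\gamma_{G}}\Big)\xrightarrow{d}\mathcal N(0,\gamma_{G}^{-2}).
$$

In particular, $\widehat\gamma_F\xrightarrow{\mathbb P}\gamma_F$. By (2),

$$
\sqrt{\kappa_m}\,(\widehat\gamma_F-\gamma_F)=\gamma_F\widehat\gamma_F\left(\sqrt{\frac{\kappa_m}{k'_m}}\,B_m-\sqrt{\frac{\kappa_m}{k_m}}\,A_m\right). \tag{11}
$$

Both square roots on the right are at most $1$, so (11) is $O_{\mathbb P}(1)$. If $k_m/k_m'$ tends to $0$ or to $\infty$, one of them tends to $0$ and the other to $1$. The limit is then centered Gaussian, with variance $\gamma_F^4/\gamma_{F^*}^2$ or $\gamma_F^4/\gamma_G^2$ respectively. This is (6). ∎

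**Proof of Theorem 4.** By (3),

$$
L_n=r_n(\widehat\gamma_F-\gamma_F)+\frac{r_n}{d_n}\log\frac{\widehat q(\alpha_n)}{q(\alpha_n)}-\frac{r_n}{d_n}\left(\log\frac{q(\beta_n)}{q(\alpha_n)}-\gamma_Fd_n\right).
$$

The second term is $O_{\mathbb P}(1/d_n)$ by Theorem 2(i), and $d_n\to\infty$. The third is $O(r_n|\Delta_F(q(\alpha_n))|)$ by (9) with $H=F$ and $R=|\Delta_F|$, so it tends to $0$ by (7). Chebyshev's inequality gives $\mathbb P(N\in J_n)\to1$, whence $\kappa_N/r_n^2\xrightarrow{\mathbb P}1$ by (7). Therefore

$$
L_n=(1+o_{\mathbb P}(1))\sqrt{\kappa_N}\,(\widehat\gamma_F-\gamma_F)+o_{\mathbb P}(1), \tag{12}
$$

and (i) follows from Theorem 3(ii).

For (ii), put $\tau_n=d_n/r_n$. Then $Q_n=(e^{\tau_nL_n}-1)/\tau_n$, so that

$$
|Q_n-L_n|\le\tau_nL_n^2\,e^{\tau_n|L_n|}.
$$

The right-hand side is $O_{\mathbb P}(1)$ if $\tau_n=O(1)$, and $o_{\mathbb P}(1)$ if $\tau_n\to0$. ∎

**Proof of Proposition 1.** We have $Q_n\ge-1/\tau_n$. If $\tau_n$ does not tend to $0$, then $Q_n$ is bounded below by a constant along a subsequence. This rules out a nondegenerate Gaussian limit.

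Next, there is an $\varepsilon>0$ such that $\liminf_n\mathbb P(L_n>\varepsilon)>0$. If $k_n/k_n'$ tends to $0$ or to $\infty$, this follows from Theorem 4(i). If $k_n/k_n'\to1$, it follows from (11), (12) and

$$
\mathbb P(B_m-A_m>\tfrac12)\ge\mathbb P(A_m<-\tfrac32)-\mathbb P(B_m\le-1)\to\Phi(-\tfrac32\gamma_{F^*})-\Phi(-\gamma_G)>0,
$$

where $\Phi$ is the standard Gaussian cdf and we used $\gamma_{F^*}\le\gamma_G/2$. On $\{L_n>\varepsilon\}$ we have $Q_n\ge\tau_n\varepsilon^2/2$. Hence $Q_n=O_{\mathbb P}(1)$ forces $\tau_n=O(1)$. ∎

## Appendix - Proofs of preliminary results

**Proof of Lemma 1.** A pair with $Y_j\le z<T_j$ is necessarily observed. Hence $D(z)=\sum_{j=1}^n\mathbb I_{\{Y_j\le z<T_j\}}$ is binomial with parameters $n$ and $c(z)$. Almost surely,

$$
\widehat\Lambda(y)-\widetilde\Lambda(y)=\sum_{i=1}^n\mathbb I_{\{y<Y_i<T_i\}}\left(\frac1{D(Y_i)}-\frac1{nc(Y_i)}\right).
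$$

Given $Y_i=z<T_i$, the count $D(Y_i)$ is distributed as $1+B$, where $B$ is binomial with parameters $n-1$ and $c(z)$. Put $\mu=nc(z)$. The identity $n\binom{n-1}{j-1}=j\binom nj$ gives $\mathbb P(1+B=j)=j\,\mathbb P(D(z)=j)/\mu$. Therefore

$$
\mathbb E\left|\frac1{1+B}-\frac1\mu\right|=\sum_{j=1}^n\frac{|\mu-j|}{\mu^2}\,\mathbb P(D(z)=j)\le\frac{\sqrt{\operatorname{Var}D(z)}}{\mu^2}\le\mu^{-3/2}.
$$

Integrating against $\mathbb P(Y_i\in dz,\,Y_i<T_i)=\overline G(z)\,dF(z)$ and summing over $i$, we get

$$
\mathbb E|\widehat\Lambda(y)-\widetilde\Lambda(y)|\le n\int_y^\infty\frac{\overline G\,dF}{(nF\overline G)^{3/2}}\le\frac1{\sqrt{nF(y)^3}}\int_y^\infty\frac{dF}{\sqrt{\overline G}}.
$$

By the Cauchy–Schwarz inequality, the last integral is at most $\sqrt{\overline F(y)I(y)}$. ∎

**Proof of Lemma 2.** The function $s\mapsto-\log\overline H(e^s)$ has derivative $h_H(e^s)$ for large $s$, so (8) is the mean value theorem. For large $x$, continuity gives $\overline H(U_H(x))=1/x$. Apply (8) with $y=U_H(x)$ and $z=U_H(x')$. Then (9) follows from $1/h_H(\theta)=\gamma+O(R(\theta))$ and $R(\theta)\le R(y)$. ∎

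**Proof of Lemma 3.** Near infinity, $F$ and $G$ are differentiable, so (1) gives $p(F^*)'=\overline G\,F'>0$ and $p(G^*)'=F\,G'$. Both $\overline F\,\overline G$ and $p\,\overline{F^*}$ vanish at infinity. For large $y$, Cauchy's mean value theorem on $[y,\infty]$ therefore provides a $\theta>y$ such that

$$
\frac{h_{F^*}(y)}{h_F(y)}=\frac{\overline F(y)\overline G(y)}{p\,\overline{F^*}(y)}=\frac{F'(\theta)\overline G(\theta)+\overline F(\theta)G'(\theta)}{F'(\theta)\overline G(\theta)}=1+\frac{h_G(\theta)}{h_F(\theta)}.
$$

Since $R_{F^*}(\theta)\le R_{F^*}(y)$, this gives $h_{F^*}(y)=1/\gamma_F+1/\gamma_G+O(R_{F^*}(y))$.

Next, (1) shows that $F\overline G\le p\,\overline{G^*}\le\overline G$. Hence $Fh_G\le h_{G^*}\le h_G$ near infinity, which is the second assertion. ∎

**Proof of Lemma 4.** Represent the sample as $U_H(X_1),\dots,U_H(X_m)$, where the $X_i$ are independent with $\mathbb P(X_i>x)=1/x$ for $x\ge1$. By Rényi's representation of exponential order statistics,

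$$
S=\frac1k\sum_{i=1}^k\log\frac{X_{m-i+1,m}}{X_{m-k,m}}
$$

is distributed as the mean of $k$ independent standard exponential variables.

Put $x_m=m/(2k)$. The number of $X_i$ above $x_m$ is binomial with mean $2k$, so $\mathbb P(X_{m-k,m}>x_m)\to1$ by Chebyshev's inequality. On this event, for large $m$, averaging (9) over the $k$ largest observations gives

$$
|\widetilde\gamma_m-\gamma S|\le K\,R(U_H(x_m))\,S.
$$

By (9) again, $U_H(2x_m)/U_H(x_m)\to2^\gamma$. Hence $R(U_H(x_m))=O\big(R(U_H(m/k))\big)=o(k^{-1/2})$. It follows that

$$
\sqrt k\,(\widetilde\gamma_m-\gamma)=\gamma\sqrt k\,(S-1)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\gamma^2).
$$

Dividing by $-\gamma\widetilde\gamma_m$ gives the result. ∎

**Proof of Lemma 5.** The integral equals $\int_0^{\overline F(y)}\varphi(u)\,du$, where $\varphi(u)=\overline G(q(u))^a$. By the inversion theorem for regularly varying functions [4, Theorem 1.5.12], $q$ is regularly varying at $0$ with index $-\gamma_F$, and $q(\overline F(y))\sim y$. Thus $\varphi(\overline F(y))\sim\overline G(y)^a$, and $\varphi$ is regularly varying at $0$ with index $b=a\gamma_F/\gamma_G>-1$. For such a function, Karamata's theorem [4, Section 1.5.6] states that $\int_0^u\varphi\sim u\varphi(u)/(1+b)$ as $u\to0$. Take $u=\overline F(y)$. ∎
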